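\documentclass[a4paper,UKenglish]{lipics-v2016}

\usepackage{amsthm,amsmath,amssymb}

\DeclareMathOperator{\ef}{ef}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rank}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qn}{Q_{\mathrm{nd}}}
\newcommand{\Qm}{Q_{\mathrm{mem}}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{How accurately can statistics count even factorizations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The statistics behind the first quasi-polynomial time algorithm for parity games carry a counter. Gimbert and Ibsen-Jensen showed that it is a lower bound on the length of the longest even factorization of the play~\cite{gi}. We determine the cost of a converse. Consider automata over $n$ priorities that must raise an alarm if the play has an even factorization of length $L$, and may do so only if it has one of length $n$. For the original statistics the best $L$ is $n^{\Theta(\log n)}$. With $2^{\log^a n}$ states, for fixed $a>2$, it is $n^{\Theta(\log n/\log\log n)}$. For $L=n^\gamma$, with $\gamma\geq1$ fixed, the optimal number of bits is $n^{\sigma(\gamma)}$ up to polylogarithmic factors, where $\sigma$ is an explicit piecewise linear function with infinitely many plateaus. The same bounds hold for nondeterministic automata. They also hold for the memory a player needs to keep even factorizations short, in games with silent edges on which the memory is not updated.
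\end{abstract}

\paragraph*{Even factorizations}
Let $w=c_0\cdots c_{N-1}$ be a word over the priorities $1,\ldots,m$. Its \emph{dates} are $0,\ldots,N$. Following~\cite{gi}, dates $t_0<\cdots<t_j$ form an \emph{even factorization of length $j$} if each of the $j$ \emph{blocks} $c_{t_i}\cdots c_{t_{i+1}-1}$ has an even maximum. We write $\ef(w)$ for the largest such $j$. If $u$ is a factor of $w$ then $\ef(u)\leq\ef(w)$. Logarithms are in base $2$.

The quantity $\ef$ measures the progress of the even player, Anke, against the odd player, Boris. In a graph with $n$ vertices, a path with $\ef\geq n$ has closed a cycle whose maximal priority is even.

\paragraph*{Statistics}
In the presentation by Gimbert and Ibsen-Jensen~\cite{gi}, the algorithm of Calude, Jain, Khoussainov, Li and Stephan~\cite{calude} summarizes $w$ by a partial function $f$ from $\{0,\ldots,k\}$ to priorities. This function encodes a binary counter $\bin(f)$, and the proof of correctness rests on the inequality $\bin(f)\leq\ef(w)$. How far can the counter fall behind $\ef(w)$, and how large must a summary be to do better?

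For integers $L\geq n\geq2$, an \emph{$(n,L)$-statistic} is a deterministic automaton over the priorities with an absorbing \emph{alarm} state, which is reached on every word with $\ef\geq L$ and on no word with $\ef<n$. Let $\Qd(n,L)$ be the least number of non-alarm states of such an automaton.

The nondeterministic version is an \emph{$(n,L)$-graph}: a directed graph with priorities on its edges, in which every word with $\ef<n$ labels a path and no word with $\ef\geq L$ does. Paths may repeat vertices. Let $\Qn(n,L)$ be the least number of vertices of such a graph. The reachable non-alarm states of an $(n,L)$-statistic form an $(n,L)$-graph, so $\Qn\leq\Qd$.

Earlier work, such as~\cite{fearnley,jl,dellerba}, makes summaries of plays small and only needs the alarm to come eventually. The closest lower bound is that of Czerwi\'nski et al.~\cite{czerwinski}. Up to exchanging the parities, an $(n,L)$-graph is a strong separator in their sense, so for $m=n$ it has $n^{\Omega(\log n)}$ vertices. That bound does not depend on $L$. Kozachinskiy and Vyalyi~\cite{kv} prove exponential bounds under a different constraint: their automata also read vertices, and must answer within $O(n^{5/4})$ moves. We know of no earlier study of the dependence on $L$.

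\paragraph*{Games}
An \emph{arena} is a finite directed graph without dead ends, with an initial vertex, whose vertices are divided between Anke and Boris. Each edge either carries a priority or is \emph{silent}. The size of the arena is unrelated to $n$. A strategy of Boris \emph{stays below $L$} if every finite play consistent with it spells a word with $\ef<L$.

A strategy \emph{with memory $M$} chooses its moves from the current vertex and one of $M$ memory states. The memory is updated on each non-silent edge, as a function of that edge and the old memory state, and is unchanged on silent edges. This is the $\varepsilon$-memory of Casares and Ohlmann~\cite{co}. Let $\Qm(n,L)$ be the least $M$ such that, in every arena where Boris can stay below $n$, he can stay below $L$ with memory $M$.

We have $\Qm\leq\Qd$. Indeed, if Boris can stay below $n$ then he can avoid the alarm in the product of the arena with an $(n,L)$-statistic. This is a safety game, so he can do so positionally, and he then stays below $L$. The memory needed to meet a safety condition exactly is characterized in~\cite{cfh}. Giving up on the bound in order to save memory was studied for games with counters in~\cite{fhks}.

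\section{Size of accurate statistics}

\begin{theorem}\label{theo:main}
Let $m=n$ and let $Q$ be any of $\Qd$, $\Qn$ and $\Qm$.
\begin{enumerate}
\item Fix a real $\gamma\geq1$, let $\ell=\lfloor\gamma\rfloor$ and let
\[
\sigma(\gamma)=\max\left\{\frac1{\ell+1},\ \frac{\ell+1-\gamma}{\ell}\right\}\enspace.
\]
Then $\log Q(n,\lfloor n^\gamma\rfloor)$ is $\Omega(n^{\sigma(\gamma)}/\log n)$ and $O(n^{\sigma(\gamma)}\log^3n)$.
\item There is a constant $C$ such that, for large $n$ and uniformly in $C\leq\lambda\leq\sqrt n$, the least $L$ with $\log Q(n,L)\leq\lambda\log^2n$ is $n^{\Theta(\log n/\log\lambda)}$. The lower bound on $L$ holds for all $2\leq\lambda\leq\sqrt n$.
\end{enumerate}
\end{theorem}

Thus no summary of quasi-polynomial size approximates $\ef$ within a polynomial factor. The exponent $\sigma$ falls from $1$ to $1/2$ on $[1,3/2]$ and is constant on $[3/2,2]$. It falls to $1/3$ on $[2,7/3]$, is constant on $[7/3,3]$, and so on. For example, about $\sqrt n$ bits are needed for $L=n^2$, and about $\sqrt n$ bits already suffice for $L=n^{3/2}$.

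The theorem follows from three statements, which hold for any number of priorities and are proved in the next three sections.

\begin{theorem}\label{theo:upper}
Let $s\geq2$ be a power of two and let $\ell\geq0$ be an integer with $s^{\ell+1}\geq n$. Put $\rho=1+(6m\log n)/s$. For every $L\geq n(3\rho^\ell-2)$ there is an $(n,L)$-statistic with $2^{O(s\log n\log(m+1)+\log^2n)}$ states.
\end{theorem}

\begin{theorem}\label{theo:lower}
Let $\tau,g\geq1$ be integers and let $s\leq g$ be a power of two. There is a word $W$ over $\{1,\ldots,4g\tau+1\}$ with $\ef(W)=2^\tau-1$ and the following property. Let $x,\ell\geq0$ be integers with $(2s)^\ell\leq2^{\tau-x}$. If $W$ labels a path in a graph with fewer than $\binom{s+g}{s}^{x+1}$ vertices, then so does some word $u$ with
\[
\ef(u)+1\geq2^{\tau-x}\left(\frac g{2s}\right)^{\ell}\enspace.
\]
\end{theorem}

\begin{lemma}\label{lem:game}
Let $W$ be a word over $\{1,\ldots,m\}$ with $\ef(W)<n$. There is a graph with at most $(mL+1)\,\Qm(n,L)$ vertices in which $W$ labels a path and no word with $\ef\geq L$ does.
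\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $n$ be large. It suffices to prove the upper bounds for $\Qd$. For $m=n$, the statistic of Theorem~\ref{theo:upper} uses at most $C_0s\log^2n$ bits, for an absolute constant $C_0\geq1$.

For the lower bounds take $\tau=\lfloor\log n\rfloor$ and $g=\lfloor(n-1)/(4\tau)\rfloor\geq n/(8\log n)$. The word $W$ of Theorem~\ref{theo:lower} then has priorities at most $n$, and $\ef(W)<n$. For each choice of $Q$, some graph with at most $(nL+1)Q(n,L)$ vertices has a path labelled $W$ and no path with $\ef\geq L$. This is immediate for $\Qn$ and $\Qd$, and is Lemma~\ref{lem:game} for $\Qm$. Since $\binom{s+g}s\geq(g/s)^s$, we get for all $s,x,\ell$ as in Theorem~\ref{theo:lower}
\begin{equation}\label{eq:lower}
(nL+1)\,Q(n,L)<(g/s)^{s(x+1)}\quad\Longrightarrow\quad L\geq2^{\tau-x}\left(\frac g{2s}\right)^\ell\enspace.
\end{equation}

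\smallskip\noindent{\bf Item 1, upper bound.}
For $\gamma=1$, apply Theorem~\ref{theo:upper} with exponent $0$ and $n\leq s<2n$. For $\gamma>1$ we have $\sigma=\sigma(\gamma)<1$. Let $s$ be the least power of two with $s\geq24n^\sigma\log n$. Then $s^{\ell+1}\geq n$ and $\rho\leq1+n^{1-\sigma}/4\leq n^{1-\sigma}/3$. Hence $3n\rho^\ell\leq n^{1+\ell(1-\sigma)}\leq n^\gamma$, and Theorem~\ref{theo:upper} applies to $L=\lfloor n^\gamma\rfloor$.

\smallskip\noindent{\bf Item 1, lower bound.}
Let $\ell'=\ell+1$ if $\sigma=1/(\ell+1)$, and $\ell'=\ell$ otherwise. In both cases $\ell'\sigma\leq1$ and $1+\ell'(1-\sigma)\geq\gamma$. Let $s$ be the largest power of two with $s\leq n^\sigma/(64\log n)$. Then $(2s)^{\ell'}\leq2^\tau$ and $g/(2s)\geq4n^{1-\sigma}$, so $2^\tau(g/(2s))^{\ell'}>n^\gamma$. By~\eqref{eq:lower} with $x=0$ and exponent $\ell'$, we get $\log Q(n,\lfloor n^\gamma\rfloor)\geq s-O(\log n)$.

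\smallskip\noindent{\bf Item 2, upper bound.}
Let $C=4C_0^2$ and let $s$ be the largest power of two with $s\leq\lambda/C_0$. Then $s\geq\sqrt\lambda\geq2$. Apply Theorem~\ref{theo:upper} with $\ell=\lfloor\log n/\log s\rfloor$, and use $\rho\leq n^2$.

\smallskip\noindent{\bf Item 2, lower bound.}
Assume $\log Q(n,L)\leq\lambda\log^2n$. We may also assume $L\leq n^{\log n}$. Let $s$ be the power of two with $64\lambda\leq s<128\lambda$, so that $g/(2s)\geq n^{1/3}$. Let $x=\lfloor\tau/4\rfloor$ and $\ell=\lfloor(\tau-x)/\log(2s)\rfloor$. Since $\lambda\leq\sqrt n$ we have $\ell\geq1$, and hence $\ell=\Omega(\log n/\log\lambda)$. Moreover
\[
s(x+1)\log(g/s)\geq5\lambda\log^2n>\log\bigl((nL+1)Q(n,L)\bigr)\enspace.
\]
So~\eqref{eq:lower} gives $L\geq n^{\ell/3}$.
\end{proof}

We can now say how far the original counter falls behind.

\begin{corollary}\label{cor:lag}
Consider the statistics of~\cite{gi} with $m=n$ and $k=\lceil\log(n+1)\rceil$. Among the words along which $k$ never enters the domain of $f$, and along which therefore $\bin(f)<2n$, the largest value of $\ef$ is $n^{\Theta(\log n)}$.
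\end{corollary}
\begin{proof}
Raise the alarm when $k$ enters the domain. There are at most $q=(n+1)^k$ other states. We use two facts proved in~\cite[Section~1]{gi}: a word that raises the alarm has $\ef\geq2^k$, and an infinite word that never raises it has an odd $\limsup$.

Suppose that a word with $\ef\geq q$ does not raise the alarm. Then two dates of an even factorization carry the same state. Repeating the factor between them forever contradicts the second fact. So this automaton is an $(n,q)$-statistic, which gives the upper bound. Since $\log q\leq2\log^2n$ for large $n$, Theorem~\ref{theo:main} with $\lambda=2$ shows that it is an $(n,L)$-statistic only if $L\geq n^{\Omega(\log n)}$.
\end{proof}

\section{Accuracy of rounded statistics}

This section proves Theorem~\ref{theo:upper}. We start from a table that tracks $\ef$ exactly, and keep fewer of its entries the farther they are from the current count. Spacing of this kind is borrowed from the exponential histograms of Datar et al.~\cite{dgim}. Here the count also moves backwards, so rounding errors accumulate, and the work lies in bounding their total effect. Write $s=2^p$.

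\paragraph*{Tables}
A \emph{value} is a priority or the odd number $\bot=2m+1$. We order values by the usual reward order~\cite{vj}, also used for statistics in~\cite{fearnley}:
\[
\bot\prec\cdots\prec5\prec3\prec1\prec2\prec4\prec\cdots\enspace.
\]
Let $\rk(a)\in\{0,\ldots,m\}$ be the position of $a$ in this order. The symbols $\max$ and $<$ keep their numerical meaning. If $a\preceq b$ then $\max(a,c)\preceq\max(b,c)$. If $e$ is even then $\max(a,e)\succeq a$, strictly when $a<e$.

A \emph{table} is a $\preceq$-nonincreasing function $y$ from $\NN$ to values, with $y(r)=\bot$ for $r\geq n$. Its \emph{head} is the least $h$ such that $y(h)$ is odd. So $y(r)$ is even exactly when $r<h$.

A state consists of a table and of \emph{anchors} $z_0,z_1,\ldots\in\{0,\ldots,n-1\}$. The anchors determine the sets
\[
K_j=\{r\in\NN \mid 2^j\text{ divides }r\text{ and }|r-z_j|\leq4s2^j\}\enspace.
\]
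Let $r^+$ be the least element of $\bigcup_jK_j$ that is at least $r$. It exists because $2^j\in K_j$ for all large $j$.

Initially all anchors are $0$, $y(0)=1$, and $y(r)=\bot$ for $r>0$. A priority $c$ is processed in three steps.
\begin{itemize}
\item {\bf Count:} Replace every $y(r)$ by $\max(y(r),c)$, and let $h$ be the new head. If $h=n$, raise the alarm. Otherwise \emph{reset} $y(h)$ to $1$.
\item {\bf Follow:} For every $j$ with $|h-z_j|\geq s2^j$, set $z_j$ to $h$. We say that anchor $j$ \emph{moves}.
\item {\bf Round:} Replace every $y(r)$ by $y(r^+)$.
\end{itemize}
Each step turns a table into a table. Rounding changes neither the head nor the entry at the head, because $K_0$ contains $h$, and contains $h-1$ if $h>0$. So at every date before the alarm
\begin{equation}\label{eq:inv}
y(h)=1,\qquad|h-z_j|<s2^j\text{ for all }j,\qquad y(r)=y(r^+)\text{ for all }r\enspace.
\end{equation}

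Let $J\leq\log n$ be the number of $j\geq0$ with $s2^j<n$. The anchors $j\geq J$ never move, and for these $j$ every element of $K_j$ below $n$ lies in $K_J$. Also $|K_j|\leq8s+1$ for all $j$. By~\eqref{eq:inv} there are at most $n^J(m+1)^{(8s+1)(J+1)}$ reachable non-alarm states, as required.

\begin{lemma}\label{lem:sound}
A word that raises the alarm has $\ef\geq n$.
\end{lemma}
\begin{proof}
We maintain the following invariant. If $y(r)\neq\bot$, then the word read so far can be written $uv$, where $u$ has an even factorization of length $r$ ending at date $|u|$, and the largest letter of $1v$ is $\succeq y(r)$.

The invariant holds initially, and taking maxima with $c$ preserves it by monotonicity. Let $h$ be the new head. If $h>0$ then $y(h-1)$ is even, so the corresponding $v$ is nonempty and has an even maximum. Hence the word read so far has an even factorization of length $h$ ending at its last date. This is trivially true for $h=0$ too. It justifies the reset, with $v$ empty, and it proves the lemma when $h=n$. Rounding preserves the invariant because we can drop the first $r^+-r$ blocks of a factorization.
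\end{proof}

\paragraph*{The loss due to rounding}
From now on we fix a word that does not raise the alarm. A \emph{stretch} is a factor of it with an even maximum. A stretch is \emph{$i$-quiet} if no anchor $j\geq i$ moves while it is read.

\begin{lemma}\label{lem:quiet}
Let $y$ and $y'$ be the tables before and after an $i$-quiet stretch.
\begin{enumerate}
\item We have $y'(r)\succeq y(r)$ for every multiple $r$ of $2^i$, and $y'(r)\succeq y(r+2^i)$ for every $r$.
\item If the heads at two dates of the stretch differ by at least $2^i$, then $y'(r)\succ y(r)$ for some multiple $r$ of $2^i$.
\item If $i=0$, the head of $y'$ is larger than the head of $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be the maximum of the stretch and let $r$ be a multiple of $2^i$. The set $K'=\bigcup_{j\geq i}K_j$ does not change during the stretch. We first show that $r^+\in K'$ at every date. Suppose $r^+\in K_j$ with $j<i$, and let $r'$ be the largest multiple of $2^i$ with $r'\leq r^+$. By~\eqref{eq:inv} and $s\geq2$,
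\[
|r'-z_i|\leq|r'-r^+|+|r^+-z_j|+|z_j-h|+|h-z_i|\leq2^i+5s2^j+s2^i\leq4s2^i\enspace.
\]
So $r'\in K_i$. Since $r\leq r'\leq r^+$, this gives $r^+=r'\in K'$.

Hence $r^+$ is the same at all dates of the stretch, and rounding never alters the entry at $r^+$. By~\eqref{eq:inv}, the entry at $r$ equals it at every date. So, from one date to the next, the entry at $r$ is replaced by its maximum with the current priority, and may then be reset to $1$ if it is odd. A reset never lowers a value for $\preceq$. By monotonicity,
\begin{equation}\label{eq:entry}
y'(r)\succeq\max(y(r),e)\succeq y(r)\enspace.
\end{equation}
For an arbitrary $r$, take a multiple $\hat r$ of $2^i$ with $r\leq\hat r<r+2^i$. Then $y'(r)\succeq y'(\hat r)\succeq y(\hat r)\succeq y(r+2^i)$. This proves item~1.

For item~2, let $h_1+2^i\leq h_2$ be the two heads, and take a multiple $r$ of $2^i$ with $h_1\leq r<h_2$. The entry at $r$ is odd at one date and even at another. If $y(r)<e$, the second inequality of~\eqref{eq:entry} is strict. If $y(r)\geq e$, the first change of the entry must be a reset. Then $y(r)$ is odd and $y'(r)\leq e<y(r)$, so again $y'(r)\succ y(r)$.

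For item~3, apply~\eqref{eq:entry} to the head $h$ of $y$. As $y(h)=1$, we get $y'(h)\succeq e$, so $y'(h)$ is even.
\end{proof}

Fix an even factorization of the word, of length $F$. Let $E_j$ be the number of its blocks during which anchor $j$ moves, and put
\[
S_k=\sum_{j\geq k}2^jE_j\enspace.
\]
The first of the next two lemmas bounds $F$ by the moves of the anchors. The second bounds the moves at one scale by the moves at scales at least $s$ times larger.

\begin{lemma}\label{lem:head}
$F<n+3S_0$.
\end{lemma}
\begin{proof}
At least $F-S_0$ blocks are $0$-quiet, and each of them increases the head. A block whose highest moving anchor is $j$ is $(j+1)$-quiet. By item~1 of Lemma~\ref{lem:quiet}, it decreases the head by at most $2^{j+1}$. These decreases total at most $2S_0$. The head stays in $\{0,\ldots,n-1\}$, so $F-3S_0<n$.
\end{proof}

\begin{lemma}\label{lem:scale}
For every $k\geq0$ we have $2^kE_k\leq\frac{6m}s(n+S_{k+p})$.
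\end{lemma}
\begin{proof}
Let $i=k+p$, so that $2^i=s2^k$. We may assume $2^i<n$, since otherwise $E_k=0$. Let $\Phi(y)$ be the sum of $\rk(y(r))$ over the multiples $r$ of $2^i$. Then $0\leq\Phi\leq2mn/2^i$.

\smallskip\noindent{\bf Decreases of $\Phi$.}
An $i$-quiet block does not decrease $\Phi$. A block whose highest moving anchor is $j\geq i$ satisfies $y'(r)\succeq y(r+2^{j+1})$ for all $r$. It therefore loses at most the first $2^{j+1-i}$ terms of $\Phi(y)$. The decreases over all blocks total at most $2mS_i/2^i$.

\smallskip\noindent{\bf Increases of $\Phi$.}
List the $E_k$ blocks during which anchor $k$ moves. Pair the first with the second, the third with the fourth, and so on. Each pair, together with the blocks in between, is a stretch, and these $\lfloor E_k/2\rfloor$ stretches are disjoint. Each contains two consecutive moves of anchor $k$, and the heads at these moves differ by at least $s2^k=2^i$. At most $\sum_{j\geq i}E_j\leq S_i/2^i$ of the stretches fail to be $i$-quiet. Each of the others increases $\Phi$ by at least $1$, by items~1 and~2 of Lemma~\ref{lem:quiet}.

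\smallskip
Together these give $\lfloor E_k/2\rfloor\leq(2mn+2mS_i+S_i)/2^i$. As $1\leq mn/2^i$, we conclude that $E_k\leq6m(n+S_i)/2^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
The sum $S_k$ has at most $\log n$ nonzero terms and is nonincreasing in $k$. So Lemma~\ref{lem:scale} gives $S_k\leq(\rho-1)(n+S_{k+p})$, and hence $n+S_k\leq\rho\,(n+S_{k+p})$. Since $s2^{\ell p}=s^{\ell+1}\geq n$, we have $S_{\ell p}=0$. Thus $n+S_0\leq\rho^\ell n$, and $F<n(3\rho^\ell-2)$ by Lemma~\ref{lem:head}. So every word with $\ef\geq L$ raises the alarm. By Lemma~\ref{lem:sound}, no word with $\ef<n$ does.
\end{proof}

\section{Inaccuracy of small graphs}

This section proves Theorem~\ref{theo:lower}. The proof in~\cite{czerwinski} relies on the absence of cycles of the wrong parity, which could be repeated forever. Our graphs may be large enough to have no such cycle. We delete cycles instead: removing a cycle that contains a large odd priority can join two even factorizations. As in~\cite{czerwinski}, the final count comes from Pascal's rule.

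\paragraph*{Shortcuts}
Let $\kappa(w)=\ef(w)+1$ be the largest number of dates in an even factorization of $w$. If the priority $c$ is at least as large as every letter of $u$ and $v$, then
\begin{equation}\label{eq:kappa}
\kappa(u\,c\,v)=\begin{cases}\kappa(u)+\kappa(v)&\text{if $c$ is even,}\\ \max(\kappa(u),\kappa(v))&\text{if $c$ is odd.}\end{cases}
\end{equation}
Indeed, the dates of $ucv$ split into those of $u$ and those of $v$, and a block from one part to the other has maximum $c$.

A \emph{shortcut} of a path $P$ is a path obtained from it by deleting closed subpaths, zero or more times. It has the same endpoints as $P$ and uses no new priority. Let $\val(P)$ be the largest $\kappa(u)$ such that $u$ labels a shortcut of $P$. If $P'$ is a subpath of $P$ then $\val(P)\geq\val(P')$. We write $\|P\|$ for the number of distinct vertices of $P$.

\paragraph*{A word with many shortcuts}
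Let $U$ and $V$ be words, and let $o$ be an odd number at least as large as all their letters. Put $e_j=o+2j-1$ and $o_j=o+2j$, so that $o_0<e_1<o_1<e_2<\cdots$. For $j,b\geq0$ define $T(j,b)=V$ if $j=0$ or $b=0$, and otherwise
\[
T(j,b)=U\ e_j\ T(j-1,b-1)\ o_j\ T(j-1,b)\ o_{j-1}\ T(j-1,b)\enspace.
\]
The letters of $T(j,b)$ are at most $o_j$. Induction with~\eqref{eq:kappa} gives
\begin{equation}\label{eq:T}
\kappa(T(j,b))=\kappa(V)+\min(j,b)\,\kappa(U)\enspace.
\end{equation}
So at most $b$ copies of $U$ count in the word itself. The next lemma shows that many more can count in a shortcut.

\begin{lemma}\label{lem:shortcut}
Let $P$ be a path labelled $T(j,b)$, and let $\alpha,q>0$. Assume that every subpath labelled $U$ has $\val\geq\alpha$, and that every subpath labelled $V$ has at least $q$ distinct vertices. If $r\geq0$ is an integer with $\|P\|<\binom{b+r}bq$, then $\val(P)\geq(j-r)\alpha$.
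\end{lemma}
\begin{proof}
We use induction on $j$. The assumptions on $U$ and $V$ pass to subpaths. There is nothing to prove if $j\leq r$, so let $j>r$. We have $b\geq1$, since otherwise $P$ is labelled $V$ and $\|P\|\geq q$. Following the definition of $T(j,b)$, write
\[
P=P_0\ e_j\ P_1\ o_j\ P_2\ o_{j-1}\ P_3\enspace.
\]

\smallskip\noindent{\bf If $P_1$ and $P_2$ share a vertex.}
Delete the closed subpath between a visit of this vertex in $P_1$ and a visit in $P_2$. This removes the edge $o_j$ and leaves $P_0$ and $P_3$ intact. Now $e_j$ is the largest priority on the path, so~\eqref{eq:kappa} gives $\val(P)\geq\val(P_0)+\val(P_3)$. By induction with $(j-1,b,r)$, this is at least $\alpha+(j-1-r)\alpha$.

\smallskip\noindent{\bf If they share no vertex.}
Then
\[
\|P_1\|+\|P_2\|<\binom{b+r}bq=\binom{b-1+r}{b-1}q+\binom{b+r-1}bq\enspace.
\]
Suppose $\|P_1\|<\binom{b-1+r}{b-1}q$. By~\eqref{eq:kappa} applied to the subpath $P_0\,e_j\,P_1$, and by induction with $(j-1,b-1,r)$, we get $\val(P)\geq\val(P_0)+\val(P_1)\geq\alpha+(j-1-r)\alpha$. Otherwise $\|P_2\|<\binom{b+r-1}bq$, which forces $r\geq1$. Induction with $(j-1,b,r-1)$ then gives $\val(P)\geq\val(P_2)\geq(j-r)\alpha$.
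\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Write $s=2^p$ and $B=\binom{s+g}s$. For $0\leq\tau\leq p$, let $W_\tau$ consist of $2^\tau-1$ copies of the priority $2$. For $\tau>p$, let $W_\tau$ be the word $T(2g,s)$ built from
\[
U=W_{\tau-p-1},\qquad V=W_{\tau-1},\qquad o=4g(\tau-1)+1\enspace.
\]
By induction, the letters of $W_\tau$ are at most $4g\tau+1$, and $\kappa(W_\tau)=2^\tau$ by~\eqref{eq:T}. We take $W=W_\tau$.

We show by induction on $\tau$ that, whenever $x,\ell\geq0$ and $\ell(p+1)\leq\tau-x$, every path $P$ labelled $W_\tau$ with $\|P\|<B^{x+1}$ satisfies
\[
\val(P)\geq2^{\tau-x}\left(\frac g{2s}\right)^\ell\enspace.
\]
For $\ell=0$ this follows from $\kappa(W_\tau)=2^\tau$. Let $\ell\geq1$, so that $\tau>p$.

Suppose that some subpath labelled $V$ has fewer than $B^x$ distinct vertices. Then $x\geq1$, and induction with $(\tau-1,x-1,\ell)$ gives the desired bound for this subpath, hence for $P$.

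Otherwise every subpath labelled $V$ has at least $q=B^x$ distinct vertices. By induction with $(\tau-p-1,x,\ell-1)$, every subpath labelled $U$ has $\val$ at least
\[
\alpha=\frac{2^{\tau-x}}{2s}\left(\frac g{2s}\right)^{\ell-1}\enspace.
\]
Lemma~\ref{lem:shortcut} with $(j,b,r)=(2g,s,g)$ gives $\val(P)\geq g\alpha$, as required.
\end{proof}

\section{From strategies to graphs}

It remains to prove Lemma~\ref{lem:game}. A strategy can use the arena as well as its memory, so a small memory does not directly give a small graph. We first force Boris to order the positions that share a memory state, using the idea of choice vertices from~\cite{co}. We then show that each resulting chain collapses to at most $mL+1$ vertices.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $W=c_0\cdots c_{N-1}$.

\smallskip\noindent{\bf The arena.}
Anke owns the vertices $0,\ldots,N$, and the play starts at $0$. For $i<N$ there is an edge from $i$ to $i+1$ with priority $c_i$, and there is a silent loop on $N$. For each pair $i\neq j$, Boris owns a vertex $\{i,j\}$, joined to both $i$ and $j$ by silent edges in both directions.

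If Boris always returns to the vertex the play came from, then every play spells a prefix of $W$, so he stays below $n$. Hence he has a strategy with memory $M=\Qm(n,L)$ that stays below $L$.

Let $\mu_i$ be its memory state after Anke walks straight from $0$ to $i$. Let $R_i$ be the set of words spelled by the finite continuations of this walk that are consistent with the strategy. All these words have $\ef<L$, and $c_iR_{i+1}\subseteq R_i$. If $i\neq j$ and $\mu_i=\mu_j$, then $R_i$ and $R_j$ are comparable for inclusion. Indeed, suppose that in this memory state Boris moves from $\{i,j\}$ to $j$. Then Anke can go silently from $i$ to $j$ with the memory unchanged, so $R_j\subseteq R_i$.

\smallskip\noindent{\bf The graph.}
Let $\ef_0(u)$ be the largest length of an even factorization of $u$ with $t_0=0$. For each priority $a$ put
\[
\varphi_i(a)=\max_{u\in R_i}\ef_0(a\,u)\enspace.
\]
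Since $\ef_0(au)\leq1+\ef(u)$, the vector $\varphi_i$ lies in $\{0,\ldots,L\}^m$. Since $\ef_0(1u)=\ef_0(u)$, we also have $\varphi_i(1)<L$.

The vertices of our graph are the distinct vectors $\varphi_i$. For each $i<N$ it has an edge from $\varphi_i$ to $\varphi_{i+1}$ with priority $c_i$, so $W$ labels a path. The vectors belonging to one memory state form a chain for the pointwise order, and such a chain has at most $mL+1$ elements. So there are at most $(mL+1)M$ vertices.

\smallskip\noindent{\bf No path has $\ef\geq L$.}
Let $a$ and $c$ be priorities and let $b=\max(a,c)$. For every word $u$ we have $\ef_0(acu)\geq\ef_0(bu)$. If $b$ is even, we also have $\ef_0(acu)\geq1+\ef_0(1u)$. Since $c_iR_{i+1}\subseteq R_i$, every edge from $\varphi$ to $\varphi'$ with priority $c$ satisfies
\[
\varphi(a)\geq\varphi'(b),\qquad\text{and}\qquad\varphi(a)\geq1+\varphi'(1)\ \text{ if $b$ is even}\enspace.
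\]
Consider a path from $\varphi$ to $\psi$ whose maximal priority is even. Start with $a=1$, apply the first inequality to every edge but the last, and apply the second to the last edge. This gives $\varphi(1)\geq1+\psi(1)$. The coordinate $1$ lies in $\{0,\ldots,L-1\}$, so an even factorization along any path has fewer than $L$ blocks.
\end{proof}

In particular, for $m=n$ there are arenas where Boris can stay below $n$ and yet each of his positional strategies allows an even factorization of length $n^{\Omega(\log n)}$. For larger memories the proof uses that silent edges leave the memory unchanged. We do not know whether the lower bounds on $\Qm$ remain true when the memory may be updated on every edge.

\end{document}
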